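\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exple}{Example}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Redundancy at a Price: Short Proofs of Service Capacity Bounds for Adaptive Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replicating slow jobs can raise the throughput of a multi-server system. Joshi and Kaushal gave two limits on this gain, for independent service times with arbitrary distributions and a fixed cancellation delay. For two heterogeneous servers, the limit is the throughput of the best threshold policy in a system that may pause jobs. For $K$ homogeneous servers, it is $K$ divided by the least expected computing time of one job. We prove both with one short argument. Each server charges a price per unit time, and if every way of serving a job costs at least $1$ on average, then the throughput is at most the sum of the prices. Equal prices give the $K$-server bound. For two servers, a one-line identity supplies prices that both evaluate the threshold policies and show that no other policy beats them. The proofs need no rearrangement of the schedule, no reduction to work-conserving policies, and no moment assumptions.
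\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{job} that runs slowly on one server may run quickly on another. A scheduler can exploit this by launching a replica and keeping whichever copy finishes first. Replication affects the load in two opposite ways:
\begin{enumerate}
\item \textit{Shorter stragglers}: a replica can end a long service early.
\item \textit{Displaced work}: it occupies a server that could have served another job.
\end{enumerate}
The largest throughput that a scheduler can achieve by balancing these effects is the \emph{service capacity}. The main results of Joshi and Kaushal \cite{jk} are two upper bounds on it, one for two heterogeneous servers \cite[Theorem~3 and Lemma~3]{jk} and one for $K$ homogeneous servers \cite[Theorem~4]{jk}. They are obtained there by different methods. This paper derives both from a single accounting inequality.

\subsection{Related Work}

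\noindent\textbf{Capacity with Replication.} Koole and Righter \cite{kr} identified classes of distributions for which full replication or no replication is optimal. Joshi, Soljanin and Wornell \cite{jsw} expressed capacity through the expected computing time per job. The adaptive problem studied here comes from \cite{joshi,jk}. Raaijmakers, Borst and Boxma \cite{rbb} computed the load that threshold replication places on each of two server pools, splitting a job's service into the same two phases that we use. Anselmi and Walton \cite{aw} optimized timeouts for jobs that are killed and relaunched.

\vspace{0.15cm}\noindent\textbf{Prices and Non-anticipation.} Our tools are standard. Server prices are the dual variables of a static allocation problem, as in Harrison and L\'opez \cite{hl}. Raaijmakers and Borst \cite{rb} used speed-weighted server time per job to compare static replication policies. The independence of a job's start time and its own service time underlies Wald's identity and the scheduling bounds of M\"ohring, Schulz and Uetz \cite{msu}. Turning the maximization of a ratio into a parametrized linear inequality is Dinkelbach's device \cite{dink}. The optimality of fixed thresholds has a one-processor analogue for restarts, due to Luby, Sinclair and Zuckerman \cite{lsz}.

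\vspace{0.15cm}\noindent\textbf{Main Differences from Previous Works.} The model and the two bounds belong to \cite{jk}, and we know of no proofs other than those in that line of work. The two-server argument in \cite{jk} sorts time into three types of intervals, shifts departures, rearranges the intervals and solves for their time fractions. It then argues separately that neither random thresholds nor the age of the paused job can help. We replace all of this by two uses of identity \eqref{eq:key}, and the result covers every history-dependent policy.

The $K$-server argument in \cite{jk} is already brief, and we keep its expression for the computing time. It rests, however, on an induction that reduces to work-conserving policies and on a limit formula for the throughput \cite[Claims~1 and~2]{jk}. We need neither. It also averages separately over replica start times and service times, although a replica starts only if the job is still unfinished. Claim~\ref{clm:plan} below supplies the independence that this step needs. No result of \cite{jk} is used in our proofs.

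\section{Problem Formulation}

There are $K$ servers and a central queue that never empties. Jobs are numbered in order of launch.

\subsection{Job Service Times}

Job $n$ needs time $X^n_k$ on server $k$. The vectors $X^n$ are i.i.d.\ copies of $X=(X_1,\dots,X_K)$. The $X_k$ are independent, non-negative, finite and not almost surely zero. Their means may be infinite. A job finishes when its first copy does. If it was replicated, every server running it is then held for a cancellation delay $\Delta\ge0$.

The \emph{home} of a job is the server of its original copy, and its \emph{age} is the service that this copy has received. If several copies are launched together, any one of them is designated as the original.

\subsection{Scheduling Policy}

A free server may take a new job, take a replica of a running job, or idle. A policy may use the whole observed history and an independent random seed. It learns nothing about $X^n$ before job $n$ finishes, except that the job is unfinished. Policies are taken to be defined on all histories, arbitrarily on impossible ones. A completion is processed before a replication that falls due at the same instant.

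\begin{defn}[Pause-and-Replicate System \cite{jk}]
For $K=2$, the scheduler may also replicate a running job at any moment by pausing the job on the other server. The two copies run until one finishes, and the paused job resumes after the cancellation delay.
\end{defn}

In either system, at most $K$ launched jobs have yet to release their servers at any time.

\subsection{Performance Metrics}

Let $N(T)$ be the number of jobs launched by time $T$. The throughput of policy $\pi$ is
\[
R(\pi)=\E{\liminf_{T\to\infty} N(T)/T}.
\]
In \cite{jk} the throughput is the number $\lim_n n/T_n$, where $T_n$ is the $n$th departure time. Whenever that number exists it equals $R(\pi)$, because launches and departures differ by at most $K$. The service capacity $\sup_\pi R(\pi)$ is denoted by $R^*_{n,r}$ in the original system and by $R^*_{p,r}$ when pausing is allowed. Pausing only adds policies, so $R^*_{n,r}\le R^*_{p,r}$ for $K=2$.

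\subsection{Main Contributions and Organization}

The running example of \cite{jk} shows the whole method.

\begin{exple}
Let $\Delta=0$ and $X_1=2$, and let $X_2$ be $1$ with probability $0.9$ and $20$ otherwise. Charge $1/2$ per unit time on server~1 and $3/4$ on server~2, and consider a job that is to be replicated at age $t$.
\begin{itemize}
\item With home~1, it pays $1$ if $t\ge2$, and at least $t/2+(2-t)/2=1$ if $t<2$.
\item With home~2, its mean bill is $(11-3t)/8$ for $t\le1$, at least $3/4+1/4$ for $1\le t\le18$, and more than $2$ for $t>18$.
\end{itemize}
Every job thus pays at least $1$ on average. The servers earn at most $5/4$ per unit time, so the throughput is at most $5/4$. Now allow pausing, and replicate only the jobs of server~2, at age $1$. Every mean bill is then exactly $1$ and no server idles, so the throughput is exactly $5/4$.
\end{exple}

Section~\ref{sec:prices} turns this reasoning into a lemma. Section~\ref{sec:bounds} states the two bounds and gives the prices for each. The proofs of the lemma and the theorems are in the Appendix.

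\subsection{Notation}

We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$, and set $1/\infty=0$. When $K=2$, the server other than $i$ is called $j$.

\section{Plans and Prices}
\label{sec:prices}

An adaptive policy makes the treatment of one job depend on all the others. To isolate a job, we ask what the policy would do if that job never finished.

\begin{defn}[Plan]
A plan $\sigma=(i,\tau)$ consists of a home $i$ and ages $\tau\in[0,\infty]^K$ with $\tau_i=0$. It calls for a copy on server $k$ at age $\tau_k$ if the job is still unfinished. Given a policy, rerun the system with $X^n$ replaced by $(\infty,\dots,\infty)$ and all else unchanged. Let $L_n$ be the launch time of job $n$ in this run, and let the plan $\sigma_n$ record its home and the ages at which its copies start. Launches that never occur are recorded as $\infty$, and $\sigma_n$ is any fixed plan if $L_n=\infty$.
\end{defn}

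\begin{clm}
\label{clm:plan}
The pair $(L_n,\sigma_n)$ is independent of $X^n$. In the true run, job $n$ is launched at time $L_n$ and follows $\sigma_n$ until it finishes.
\end{clm}

\begin{proof}
The pair is a function of the seed and the other jobs' service times. The scheduler sees the same history in both runs until job $n$ finishes.
\end{proof}

Now let server $k$ charge $w_k$ per unit time to the job that occupies it, cancellation delay included. Paused jobs are not charged.

\begin{lem}[Price Bound]
\label{lem:price}
In either system, let $w_1,\dots,w_K\ge0$. Suppose that a job with service times $x$ that follows plan $\sigma$ to completion pays at least $f(\sigma,x)\ge0$, where $f$ is measurable and is lower semicontinuous in $\sigma$. If $\E{f(\sigma,X)}\ge1$ for every plan $\sigma$, then every policy satisfies
\[
R(\pi)\le w_1+\dots+w_K .
\]
\end{lem}

Semicontinuity serves only to truncate the bills uniformly, so that no moment assumption is needed.

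\section{Upper Bounds on the Service Capacity}
\label{sec:bounds}

\subsection{Upper Bound for Two Heterogeneous Servers}

In the pause-and-replicate system, the policy AdaRep$(\mathbf t)$ with $\mathbf t=(t_1,t_2)$ never idles, and it replicates each job with home $i$ at age $t_i$. If both jobs reach their thresholds together, one is replicated first and the other when it resumes. A zero threshold means full replication: the servers start every job together. Let $R_{p,r}(\mathbf t)$ be the throughput of this policy.

A job with home $i$ and threshold $t$ holds its home alone for time $A_i(t)$ and then holds both servers for time $B_i(t)$, where
\begin{align*}
A_i(t)&=X_i\wedge t,\\
B_i(t)&=\ind{t<X_i}\bigl(\Delta+(X_i-t)\wedge X_j\bigr).
\end{align*}
Let $a_i(t)$ and $b_i(t)$ be their means. For positive thresholds, abbreviate $a_i=a_i(t_i)$ and $\gamma_i=b_i(t_i)/a_i$, and put
\begin{equation}
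\rho(\mathbf t)=\frac{1/a_1+1/a_2}{1+\gamma_1+\gamma_2}.
\label{eq:rho}
\end{equation}
For finite $a_i$ this is $(a_1+a_2)/(a_1a_2(1+\gamma_1+\gamma_2))$, the form in which it appears in \cite{jk}.

\begin{thm}[Theorem 3 and Lemma 3 of \cite{jk}]
\label{thm:two}
Let $K=2$.
\begin{enumerate}
\item[(a)] If $t_1,t_2\in(0,\infty]$, then $R_{p,r}(\mathbf t)=\rho(\mathbf t)$. If either threshold is zero, then $R_{p,r}(\mathbf t)=1/(\Delta+\E{X_1\wedge X_2})$. In both cases $N(T)/T$ converges almost surely to this value.
\item[(b)] $R^*_{n,r}\le R^*_{p,r}=\sup_{\mathbf t}R_{p,r}(\mathbf t)$. The supremum is attained if $X_1,X_2>0$ almost surely.
\end{enumerate}
\end{thm}

To find the prices, suppose that the two servers together charge $r$. The price of server $i$ at which threshold $t$ has mean bill exactly $1$ is
\[
p_i(r,t)=\frac{1-r\,b_i(t)}{a_i(t)} .
\]
When the $b_i$ are finite, \eqref{eq:rho} says that
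\begin{equation}
p_1(r,t_1)+p_2(r,t_2)-r=(1+\gamma_1+\gamma_2)\bigl(\rho(\mathbf t)-r\bigr).
\label{eq:key}
\end{equation}
Part~(a) comes from taking $r=\rho(\mathbf t)$ in this identity, and part~(b) from taking $r=\sup\rho$.

\subsection{Upper Bound for $K$ Homogeneous Servers}

Consider the original system. Under plan $\sigma=(i,\tau)$, a job finishes at age $S=\min_k(\tau_k+X_k)$. It occupies server $k$ for at least
\[
C_k(\sigma)=(S-\tau_k)^+ +\Delta\,\ind{\tau_k<S\text{ and }\tau_l<S\text{ for some }l\ne k}.
\]
If the ages are sorted as $0=t_1\le t_2\le\dots\le t_K$, then $\sum_kC_k$ becomes
\begin{align}
C(t_2,\dots,t_K)={}&\sum_{k=1}^K(S-t_k)^+\nonumber\\
&+\Delta\Bigl(\ind{t_2<S}+\sum_{k=2}^K\ind{t_k<S}\Bigr).
\label{eq:C}
\end{align}

\begin{thm}[Theorem 4 of \cite{jk}]
\label{thm:K}
If $X_1,\dots,X_K$ are i.i.d., then
\[
R^*_{n,r}\le\frac{K}{\displaystyle\min_{0\le t_2\le\dots\le t_K\le\infty}\E{C(t_2,\dots,t_K)}} .
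\]
\end{thm}

Here all servers charge the same price. With unequal prices, the same proof gives a bound for any number of heterogeneous servers.

\begin{coro}
\label{cor:het}
If $w_1,\dots,w_K\ge0$ and $\E{\sum_kw_kC_k(\sigma)}\ge1$ for every plan $\sigma$, then $R^*_{n,r}\le\sum_kw_k$.
\end{coro}

\section{Concluding Remarks}

Without replication, the capacity is the sum of the service rates $1/\E{X_k}$. With replication, it is at most the sum of any prices at which no plan costs less than $1$ on average. For two servers that may pause jobs, this reasoning is exact. We have not determined the capacity without pausing, nor when Corollary~\ref{cor:het} is tight for $K\ge3$.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $W=\sum_kw_k$ and fix $\theta\in(0,1)$. The sets $\{\sigma:\E{f(\sigma,X)\wedge M}>\theta\}$, for $M=1,2,\dots$, are open by Fatou's lemma. They increase to the set of all plans by monotone convergence. That set is compact, so one value of $M$ works for all plans.

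By time $T$ the servers have earned at most $WT$, and all but at most $K$ of the launched jobs have paid in full. Hence
\[
\sum_n\ind{L_n\le T}\,\bigl(f(\sigma_n,X^n)\wedge M\bigr)\le WT+KM .
\]
By Claim~\ref{clm:plan}, the $n$th term has mean at least $\theta\Pr(L_n\le T)$. Therefore $\theta\,\E{N(T)}\le WT+KM$. Divide by $T$, apply Fatou's lemma, and let $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Assume that $\E{X_1\wedge X_2}<\infty$; the degenerate opposite case is treated at the end. Since $B_i(t)\le\Delta+X_1\wedge X_2$, each $b_i(t)$ is finite, and $b_i(t)\to0$ as $t\to\infty$.

\emph{(a)} With a zero threshold, jobs are served one after another, each in time $\Delta+X_1\wedge X_2$, and the strong law of large numbers gives the claim.

For positive thresholds, let $\rho=\rho(\mathbf t)$ and use the prices $w_i=p_i(\rho,t_i)$, which may be negative. By \eqref{eq:key} they sum to $\rho$, so the servers earn exactly $\rho T$ by time $T$. A job with home $i$ pays $w_iA_i(t_i)+\rho B_i(t_i)$, which has mean $1$ if $a_i<\infty$. The jobs with a given home are i.i.d., because a job's home is chosen before its service times have any effect. Apply the strong law at each home. The bills of the jobs launched by time $T$ total $N(T)+o(N(T))$, and the unpaid part, which concerns only the latest job of each home, is $o(N(T))$. Thus $\rho T=N(T)+o(N(T))$ almost surely, as required.

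If $a_i=\infty$, then $t_i=\infty$ and $w_i=0$. The jobs with home $i$ then pay nothing and number $o(T)$, so the same count applies to the remaining jobs.

\emph{(b)} Let $r=\sup\rho(\mathbf t)$ over positive thresholds. By (a), it suffices to show that $R^*_{p,r}\le r$, and we may assume that $r<\infty$. Put
\[
g_i=\sup_{t\in(0,\infty]}p_i(r,t).
\]
Each $g_i$ is positive because $b_i(t)\to0$. The right side of \eqref{eq:key} is never positive, and $t_1,t_2$ vary independently, so $g_1+g_2\le r$. Choose prices $w_i\ge g_i$ with $w_1+w_2=r$.

A plan is now just a home $i$ and an age $t$. A job that follows it pays at least $f=w_iA_i(t)+rB_i(t)$, which is lower semicontinuous in $t$. For $t>0$, the inequality $w_i\ge g_i>0$ gives
\[
\E{f}=w_ia_i(t)+r\,b_i(t)\ge1 .
\]
Letting $t\downarrow0$ extends this to $t=0$, since $a_i(t)\le t$ and $b_i(t)\le b_i(0)$. Lemma~\ref{lem:price} yields $R^*_{p,r}\le r$.

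\emph{Attainment.} Let $X_1,X_2>0$. It suffices to check that $R_{p,r}$ is upper semicontinuous on the compact set $[0,\infty]^2$. On $(0,\infty]^2$ this holds because $1/a_i$ is continuous and $b_i$ is lower semicontinuous. Next, $1/\rho$ is at least the average of $b_1,b_2$ with weights proportional to $1/a_1,1/a_2$. Near a point with a zero threshold, the weight concentrates on the coordinates that tend to $0$. For these, $b_i(t_i)\to\Delta+\E{X_1\wedge X_2}$, which is $1/R_{p,r}$ at that point.

\emph{The degenerate case.} Let $\E{X_1\wedge X_2}=\infty$. Then $a_i(\infty)=\infty$, and $b_i(t)=\infty$ for finite $t$ because $B_i(t)\ge X_1\wedge X_2-t$. So both formulas in (a) give $0$. Every finished job has used at least $X_1^n\wedge X_2^n$ of server time, so $\sum_{n\le N(T)}(X_1^n\wedge X_2^n\wedge M)\le2T+2M$ for every $M$. Applying the strong law and letting $M\to\infty$ gives $N(T)/T\to0$ under every policy.
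\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:K} and Corollary~\ref{cor:het}]
The finishing age $S$ is finite and continuous in $\tau$, so each $C_k$ is lower semicontinuous in the plan. Lemma~\ref{lem:price} with $f=\sum_kw_kC_k$ gives the corollary.

For i.i.d.\ servers, relabeling shows that $\E{\sum_kC_k(\sigma)}$ is the mean of \eqref{eq:C} at the sorted ages. It attains its minimum $c^*$ by Fatou's lemma and compactness, and $c^*\ge\E{\min_kX_k}>0$. For any finite $c\in(0,c^*]$, the prices $w_k=1/c$ give $R^*_{n,r}\le K/c$. Let $c\uparrow c^*$.
\end{proof}

\begin{thebibliography}{11}

\bibitem{jk}
G.~Joshi and D.~Kaushal, ``Synergy via redundancy: Adaptive replication strategies and fundamental limits,'' arXiv:2012.13608, 2020.

\bibitem{kr}
G.~Koole and R.~Righter, ``Resource allocation in grid computing,'' \emph{Journal of Scheduling}, vol.~11, pp.~163--173, 2008.

\bibitem{jsw}
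G.~Joshi, E.~Soljanin, and G.~Wornell, ``Efficient replication of queued tasks for latency reduction in cloud systems,'' in \emph{Proc. Allerton Conference}, 2015.

\bibitem{joshi}
G.~Joshi, ``Synergy via redundancy: Boosting service capacity with adaptive replication,'' \emph{SIGMETRICS Performance Evaluation Review}, vol.~45, pp.~21--28, 2018.

\bibitem{rbb}
Y.~Raaijmakers, S.~Borst, and O.~Boxma, ``Threshold-based rerouting and replication for resolving job-server affinity relations,'' arXiv:2005.13353, 2020.

\bibitem{aw}
J.~Anselmi and N.~Walton, ``Stability and optimization of speculative queueing networks,'' arXiv:2104.10426, 2021.

\bibitem{hl}
J.~M. Harrison and M.~J. L\'opez, ``Heavy traffic resource pooling in parallel-server systems,'' \emph{Queueing Systems}, vol.~33, pp.~339--368, 1999.

\bibitem{rb}
Y.~Raaijmakers and S.~Borst, ``Achievable stability in redundancy systems,'' arXiv:2008.03478, 2020.

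\bibitem{msu}
R.~H. M\"ohring, A.~S. Schulz, and M.~Uetz, ``Approximation in stochastic scheduling: The power of LP-based priority policies,'' \emph{Journal of the ACM}, vol.~46, pp.~924--942, 1999.

\bibitem{dink}
W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol.~13, pp.~492--498, 1967.

\bibitem{lsz}
M.~Luby, A.~Sinclair, and D.~Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Information Processing Letters}, vol.~47, pp.~173--180, 1993.

\end{thebibliography}

\end{document}
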